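# Limits to underdispersion in count data models closed under addition and binomial subsampling

Claude

*Autonomous unpublished manuscript*

We determine, up to absolute constants, the range of the dispersion index (variance divided by mean) available to $r$-parameter count models that are closed under addition and under binomial subsampling. If all moments are finite and locally Lipschitz in the parameters, the index lies between $c/r$ and $Cr$. The $r$th-order Hermite model, on its full parameter domain, attains both orders. For $r\ge3$ the infimum of its index lies between $\sqrt3\tan(\pi/(2r))$ and $318/r$, and for $r=4$ it equals $0.8525\ldots$. A three-parameter example shows that finite variance alone gives no positive lower bound.

## 1. Introduction

Counts are often pooled, and they are often recorded incompletely. A model that remains valid in both situations must be closed under addition and under binomial subsampling (Wiuf and Stumpf [15]). Puig and Valero [11] proved that if such a model is continuously parameterized by its first $r$ factorial cumulants, then its probability generating functions (pgfs) have the form

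$$\Phi(z)=\exp\Big\{\sum_{k=1}^r a_k(z^k-1)\Big\}. \tag{1}$$

These are the $r$th-order Hermite distributions of Milne and Westcott [10].

A first measure of what a model can fit is the range of its dispersion index $D=\sigma^2/\mu$. For applications, Puig and Valero restrict (1) to $a_k\ge0$, which gives $1\le D\le r$ and excludes underdispersed data. This restriction can be relaxed in two ways. Some $a_k$ may be negative when $r\ge4$, as Lévy [6] discovered, and the parameters need not be the first $r$ factorial cumulants. In this paper we find how much can be gained from both together. The number of parameters has to enter the answer, because the family of all finite sums of independent Bernoulli variables has both closure properties and contains the constants.

Earlier work on negative coefficients concerns the existence of (1). Necessary sign conditions appear in [6, 10], and van Harn [14] gives sufficient inequalities for $r=4$; see the account in Zhang, Li and Kerns [16]. Our question is also related to the theorem of Marcinkiewicz [7] on distributions with finitely many non-zero ordinary cumulants. Its quantitative forms, due to Michelen and Sahasrabudhe [8] and Eremenko and Fryntov [3], deduce approximate normality from a large variance. Michelen and Sahasrabudhe [9] bound the variance from below for polynomial pgfs, in terms of their degree and the location of their zeros. The pgfs considered here are transcendental and have no zeros. We know of no earlier positive lower bound for their dispersion index when $r\ge4$.

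In Section 2 we show that, under a regularity condition, each distribution in an $r$-parameter model with both closure properties has at most $r$ non-zero factorial cumulants. Proposition 2 then gives $c/r\le D\le Cr$. The orders of these cumulants are arbitrary, so the proof cannot use the degree of $\log\Phi$.

In Section 3 we construct Hermite distributions of order at most $r$ with $D\le318/r$. This yields the main result, Theorem 1: among regular models, the number of parameters needed to reach a small dispersion index $D$ is of exact order $1/D$. Example 1 shows that the moment assumption cannot be replaced by finite variance. Section 3.1 gives an explicit lower bound for the Hermite model and solves the case $r=4$ exactly.

## 2. Count data distributions with few factorial cumulants

Let $X$ be a count variable with pgf $\Phi$. Its binomial subsampling, or $p$-thinning, $X_p$ has pgf $\Phi(1-p(1-z))$, where $0<p\le1$. When all moments are finite, the factorial cumulants $\kappa_{(k)}$ are the left derivatives of $\log\Phi$ at $z=1$. In particular, $\kappa_{(1)}=\mu$ and $\kappa_{(2)}=\sigma^2-\mu$. They add over independent sums, and thinning multiplies $\kappa_{(k)}$ by $p^k$. Whenever we write $D$, we assume that $\mu>0$.

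**Definition 1.** *A regular $r$-parameter model is a family of count distributions indexed by a subset of $\mathbb R^r$, such that every moment is finite and is a locally Lipschitz function of the parameter. A model is called closed if it contains the convolution of any two of its members and every thinning of each member.*

Let $\mathcal H_r$ be the family of all pgfs of the form (1) with real coefficients. It is a closed regular $r$-parameter model. The following elementary fact is all that we need about the others.

**Proposition 1.** *Each distribution in a closed regular $r$-parameter model has at most $r$ non-zero factorial cumulants.*

**Proof.** Suppose that $X$ belongs to the model and has non-zero factorial cumulants of orders $k_0<\dots<k_r$. The sum of independent copies of $X_{p_0},\dots,X_{p_r}$ belongs to the model, and its factorial cumulants of these orders are $\kappa_{(k_i)}\sum_jp_j^{k_i}$. The Jacobian with respect to $(p_0,\dots,p_r)$ is a non-zero multiple of the generalized Vandermonde determinant $\det(p_j^{k_i-1})$, which does not vanish for distinct positive $p_j$. Hence the values of these $r+1$ cumulants cover an open subset of $\mathbb R^{r+1}$. But a locally Lipschitz image of a subset of $\mathbb R^r$ has measure zero in $\mathbb R^{r+1}$. □

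To exploit this sparsity we use the functions

$$\Psi_k(t)=\int_0^t\frac{u^{k-1}}{(k-1)!}\,e^{-u/2}\,du,\qquad k=1,2,\dots.$$

**Lemma 1.** *There is an absolute constant $K\ge1$ with the following property. Let $m\ge2$ be an integer and put $\|f\|=\sup_{t>0}|f(t)|/(1+mt)^2$. If $f=\sum_jq_j\Psi_j$ has real coefficients, at most $m$ of them non-zero, then*

$$|q_k|\le(Km)^k\|f\|\qquad\text{for all }k\ge1.$$

**Proof.** Fix $k$. We first show that it suffices to prove the inequality for arbitrary combinations of $\Psi_1,\dots,\Psi_{k+m}$. This reduction is an instance of the improvement theorem of Smith [12], and we include the argument.

Since $\Psi_j(0)=0$, Rolle's theorem and Descartes' rule show that a non-trivial combination of the $\Psi_j$ has no more positive zeros, counted with multiplicity, than its coefficients have sign changes. Thus, if a non-trivial combination of $n+1$ of these functions vanishes at $n$ positive points, its coefficients are non-zero and alternate in sign. It changes sign at these points and has no other positive zero. Near $0$ it has the sign of its first coefficient.

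Let $\Lambda$ be a set of $n$ indices with $k\notin\Lambda$, and let $g$ have minimal norm in $\Psi_k+\operatorname{span}\{\Psi_j:j\in\Lambda\}$. Then $g$ has $n$ sign changes in $(0,\infty)$. Indeed, if it had only $i<n$, a suitable combination $h$ of $i+1$ functions with indices in $\Lambda$ would vanish at these points and satisfy $gh>0$ wherever $g\ne0$. Both functions, divided by $(1+mt)^2$, tend to zero at $0$ and at $\infty$. Hence $\|g-\varepsilon h\|<\|g\|$ for small $\varepsilon>0$, a contradiction.

Suppose now that $l\in\Lambda$, $l-1\notin\Lambda$ and $l-1>k$. Form $\Lambda'$ by replacing $l$ with $l-1$. Choose $\tilde g\in\Psi_k+\operatorname{span}\{\Psi_j:j\in\Lambda'\}$ with the same $n$ positive zeros as $g$. The index $k$ has the same rank in $\Lambda\cup\{k\}$ as in $\Lambda'\cup\{k\}$, so $g$ and $\tilde g$ have the same sign everywhere.

The difference $g-\tilde g$ has indices in $\Lambda\cup\{l-1\}$ and vanishes at the same $n$ points. Its coefficient of $\Psi_l$ is that of $g$, and $l$ has the same rank in $\Lambda\cup\{l-1\}$ as in $\Lambda\cup\{k\}$. Hence $g-\tilde g$ also has the sign of $g$, and so $|\tilde g|\le|g|$.

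The replacement therefore does not increase the distance from $\Psi_k$ to the span. Repeating it moves any set of at most $m$ indices into $\{1,\dots,k+m\}\setminus\{k\}$, which proves the reduction.

Let then $f=\sum_{j\le k+m}q_j\Psi_j$ with $\|f\|\le1$, and put $Q(v)=\sum_jq_jv^j$. For $|z|<1$, $v=1-z$ and $s=1/v-1/2$, we have

$$Q(v)=s\int_0^\infty e^{-st}f(t)\,dt,\qquad \operatorname{Re}s=\frac{1-|z|^2}{2|v|^2},\qquad |s|\le\frac1{|v|}.$$

Put $a=1-1/m$ and $z_0=1-2/m$. On the circle $|z|=a$ the quantity $y=m|v|$ satisfies $1\le y\le3m|z-z_0|$, and $\operatorname{Re}s\ge m/(2y^2)$. On this circle, therefore,

$$|Q(v)|\le2y(1+4y^2+8y^4)\le26\cdot3^5\,(m|z-z_0|)^5.$$

Apply the maximum principle in $|z|\ge a$ to

$$\frac{Q(1-z)\,(a/z)^{k+m}}{(m(z-z_0))^5},$$

which vanishes at infinity. When $|v|=1/m$ we have $1\le|z|/a\le e^{4/m}$ and $m|z-z_0|\le3$, so $|Q(v)|\le26\cdot3^{10}e^{4+2k}$. Cauchy's inequality gives the result with $K=26\cdot3^{10}e^6$. □

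**Proposition 2.** *There are absolute constants $c,C>0$ such that every count distribution with positive mean, finite moments of all orders and at most $r$ non-zero factorial cumulants satisfies*

$$c/r\le D\le Cr.$$

**Proof.** The factorial moments $\mu_{(k)}$ are the derivatives at $u=0$ of the entire function $\exp\{\sum\kappa_{(k)}u^k/k!\}$. Since $\mathrm E(1+u)^X=\sum\mu_{(k)}u^k/k!$ for $u\ge0$, the pgf is entire and $\Phi(1-v)=e^{-\mu G(v)}$, where

$$G(v)=\sum_{k\ge1}\gamma_kv^k,\qquad\gamma_1=1,\qquad\gamma_2=\frac{1-D}2,$$

is a polynomial with at most $r$ terms. Define

$$\varphi(t)=e^{-|t|/2}\sum_k\gamma_k\frac{|t|^{k-1}}{(k-1)!}.$$

Its Fourier transform at $y$ is $2\operatorname{Re}G(v)$ with $v=1/(1/2+iy)$. Here $|1-v|=1$, so $|\Phi(1-v)|\le1$ and the transform is non-negative. As $\varphi(0)=1$, it follows that $\varphi$ is a characteristic function. Using $1-\cos jx\le j^2(1-\cos x)$, we see that $\psi=1-\varphi$ satisfies

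$$0\le\psi\le2,\qquad\psi(jt)\le j^2\psi(t),\quad j=1,2,\dots. \tag{2}$$

Differentiation shows that $\psi=\sum_kq_k\Psi_k$ on $[0,\infty)$, where $q_k=\gamma_k/2-\gamma_{k+1}$. Thus $q_1=D/2$, at most $m=2r$ of the $q_k$ are non-zero, and

$$\sum_{k\ge1}q_kv^k=1-\Big(\frac1v-\frac12\Big)G(v). \tag{3}$$

Let $A=\max_{[0,1/m]}\psi$. By (2), $\psi(t)\le A(1+mt)^2$ for $t\ge0$, so Lemma 1 gives $|q_k|\le A(Km)^k$. The case $k=1$ yields the upper bound $D\le8Kr$.

For the lower bound put $N=\lceil4K^3\rceil$, $\eta=1/(Nm)\le1/8$ and $B=\max_{[0,\eta]}\psi$. By (2), $A\le N^2B$, and hence

$$\sum_{k\ge3}|q_k|\eta^k\le2A(K/N)^3\le B/2. \tag{4}$$

Write $\alpha=q_1\eta\ge0$ and $\beta=q_2\eta^2$, and let $\beta^\pm=\max(\pm\beta,0)$.

Jensen's inequality gives $\Phi(1+\eta)\ge(1+\eta)^\mu$, that is, $G(-\eta)\le-\log(1+\eta)$. At $v=-\eta$, the right side of (3) is therefore at most

$$1-\Big(\frac1\eta+\frac12\Big)\log(1+\eta)\le-\frac{\eta^2}{12}+\frac{\eta^3}{12}+\frac{\eta^4}8\le-\frac{\eta^2}{24}.$$

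Together with (4), this gives

$$\eta^2/24+\beta\le\alpha+B/2. \tag{5}$$

On $[0,\eta]$ we have $0\le\Psi_k\le\eta^k/k!$, so (4) implies $B\le\alpha+\beta^+/2+B/12$. By (5), $\beta^+\le\alpha+B/2$. These two inequalities give $B\le9\alpha/4$.

Next, $\psi(\eta)\ge0$ and $\Psi_2(\eta)\ge\eta^2/3$ imply $\beta^-/3\le\alpha+B/12$. Substituting in (5), we obtain

$$\eta^2/24\le4\alpha+3B/4\le6\alpha=3D\eta.$$

Thus $D\ge\eta/72=1/(144Nr)$. □

*Remark.* Proposition 2 applies to the number of points of a point process in a bounded set. Suppose that these counts have all moments finite and that at most $r$ factorial cumulant measures are non-zero. Then every such count has variance at least $c/r$ times its mean. In particular, a stationary process of this kind with positive intensity cannot be hyperuniform.

## 3. The range of the dispersion index

We now construct distributions that attain the order $1/r$. For a real polynomial $P(z)=\sum_{k\ge1}a_kz^k$ and $\rho>0$, put

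$$M(\rho)=\sum_kka_k\rho^k,\qquad V(\rho)=\sum_kk^2a_k\rho^k,$$

and

$$W(\rho,\theta)=\frac{P(\rho)-\operatorname{Re}P(\rho e^{i\theta})}{\rho(1-\cos\theta)}=\sum_kk^2a_k\rho^{k-1}f_k(\theta),\qquad f_k(\theta)=\frac{\sin^2(k\theta/2)}{k^2\sin^2(\theta/2)}. \tag{6}$$

Here $0\le f_k\le1$, and we set $f_k(0)=1$.

If $\exp\{\lambda(P(z)-P(1))\}$ is a pgf for some $\lambda>0$, its mean is $\lambda M(1)$ and its variance is $\lambda V(1)$. Moreover $W\ge0$, because $|\Phi(z)|\le\Phi(|z|)$. The next lemma is a partial converse. It uses the saddle point method of Hayman [4]; analogous statements for high powers of polynomials are due to De Angelis [2] and Bergweiler and Eremenko [1].

**Lemma 2.** *Let $0<R\le\infty$, and suppose that $W(\rho,\theta)\ge\varepsilon>0$ for all finite $\rho\in(0,R]$ and all $\theta$. For all sufficiently large $\lambda$, the coefficient of $z^j$ in $e^{\lambda P(z)}$ is positive whenever $0\le j\le\lambda M(R)$. If $R=\infty$, this means that all coefficients are positive.*

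**Proof.** Let $\ell=\deg P$. We have $\rho M'(\rho)=V(\rho)=\rho W(\rho,0)\ge\varepsilon\rho$. Thus $a_1>0$ and $M$ is strictly increasing. On the given range of $\rho$, the ratio $V(\rho)/(\rho+\rho^\ell)$ lies between two positive constants. All constants in this proof depend only on $P$, $\varepsilon$ and $R$.

If the assertion fails, there is a sequence of pairs $(\lambda,j)$ in the stated range, with $\lambda\to\infty$, for which the coefficient is not positive. For fixed $j$ the coefficient is a polynomial in $\lambda$ with leading term $(a_1\lambda)^j/j!$. Hence $j\to\infty$ along the sequence.

Choose $\rho$ with $\lambda M(\rho)=j$, and write $V=V(\rho)$. Since $M(\rho)=O(V)$, we have $\lambda V\to\infty$. By Cauchy's formula, the coefficient is a positive multiple of $\int_{-\pi}^\pi e^{\lambda h(\theta)}d\theta$, where

$$h(\theta)=P(\rho e^{i\theta})-P(\rho)-i\theta M(\rho)=-V\theta^2/2+O(V|\theta|^3)$$

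uniformly in $\rho$. Fix $\delta\in(0,\pi)$ so that $\operatorname{Re}h\le-V\theta^2/4$ for $|\theta|\le\delta$. After the substitution $\theta=y/\sqrt{\lambda V}$, dominated convergence shows that the integral over this interval is asymptotic to $\sqrt{2\pi/(\lambda V)}$.

On the remaining arcs, $\lambda\operatorname{Re}h\le-\varepsilon(1-\cos\delta)\lambda\rho$. Since $\lambda V=O(\lambda\rho+(\lambda\rho)^\ell)$, these arcs contribute $o((\lambda V)^{-1/2})$. The integral, which is real, is therefore eventually positive. This is a contradiction. □

The starting point of the construction is $z-z^2/4$. For this polynomial $M(1)=1/2$, $V(1)=0$ and $W\ge0$ when $\rho\le1$. In the variable $x=\log z$, its first non-linear term is a negative multiple of $x^3$. This is the extreme order permitted by Kamynin's [5] half-plane version of the Marcinkiewicz theorem. The task is to restore $W\ge0$ for $\rho>1$ while adding very little variance.

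**Proposition 3.** *Let $n\ge2$ be even, and let*

$$P(z)=n\Big(z-\frac{z^2}4\Big)+\sum_{k=1}^n\Big(\frac zk-\frac{z^k}{k^3}\Big)+17z+\frac4{n^3}\sum_{k=2n+1}^{3n}z^k. \tag{7}$$

*For all sufficiently large $\lambda$, depending on $n$, the function $\exp\{\lambda(P(z)-P(1))\}$ is a pgf in $\mathcal H_{3n}$ with $D\le106/(n+34)$.*

**Proof.** The first two terms of (7) contribute zero to $V(1)$ and at least $n/2$ to $M(1)$. Hence $V(1)\le17+36=53$ and $M(1)\ge n/2+17$. By Lemma 2 it is enough to prove that $W\ge1$ everywhere. From (6),

$$W=n(1-\rho f_2)+\sum_{k=1}^n\frac{1-\rho^{k-1}f_k}k+17+\frac4{n^3}\sum_{k=2n+1}^{3n}k^2\rho^{k-1}f_k. \tag{8}$$

This is at least $17$ when $\rho\le1$. Let $\rho>1$. By symmetry and continuity we may assume $0<\theta\le\pi$. Put

$$s=\sin(\theta/2),\qquad L=\min(n,1/s)\ge1,\qquad w=n\log\rho,\qquad Z=\rho^nL/n.$$

The exponential series gives $n(\rho-1)\le w+e^w/n$. The first term of (8) is therefore at least $-w-Z$.

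For $k\le n$ we have $f_k\le\min(1,L^2/k^2)$. Comparison with integrals gives

$$\sum_{k\le n}f_k\le2L,\qquad\sum_{k\le n}\frac{f_k}k\le\log L+\frac32,\qquad\sum_{k\le n}\frac1k\ge\log n+\frac12.$$

By convexity, $(\rho^{k-1}-1)/k\le(\rho^k-1)/k\le\rho^n/n$. The second term of (8) is thus at least $\log(n/L)-1-2Z$. The first two terms together are at least

$$-\log Z-1-3Z\ge-4Z.$$

For the last term, write $f=f_{n/2}$. The double angle formula gives

$$f_n=f\Big(1-\frac{n^2s^2}4f\Big)\le f\Big(1-\frac{L^2s^2}4f\Big)\le1-\frac{L^2s^2}4,$$

where the last step uses $Ls\le1$ and $0\le f\le1$. Summing a geometric series, we obtain

$$\sum_{k=2n+1}^{3n}\sin^2\frac{k\theta}2\ge\frac n2\big(1-\sqrt{f_n}\big)\ge\frac n4(1-f_n)\ge\frac{nL^2s^2}{16}.$$

The last term of (8) is therefore at least $\rho^{2n}L^2/(4n^2)=Z^2/4$. Altogether,

$$W\ge17-4Z+Z^2/4=1+(Z/2-4)^2\ge1.\qquad\square$$

We can now state the main result.

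**Theorem 1.** *There are absolute constants $c,C>0$ such that the following assertions hold for every $r\ge1$.*

(i) *In any regular $r$-parameter model closed under addition and under binomial subsampling, every distribution with positive mean satisfies $c/r\le\sigma^2/\mu\le Cr$.*

(ii) *The Hermite model $\mathcal H_r$ is such a model, and in it $\sigma^2/\mu$ takes every value between $\min(1,318/r)$ and $r$.*

**Proof.** Assertion (i) follows from Propositions 1 and 2.

For (ii), if $Y$ is a Poisson variable, then $Y$ and $rY$ have distributions in $\mathcal H_r$, with indices $1$ and $r$. For $r\ge6$, Proposition 3 with $n=2\lfloor r/6\rfloor$ gives a member of $\mathcal H_r$ with $D\le318/r$, because $n+34\ge r/3$. Thinning changes the index from $D$ to $1+p(D-1)$, which supplies the intermediate values. □

Thus another regular parameterization can improve the extreme dispersion indices of the Hermite model by at most a constant factor. The following example shows that this fails if only the variance is required to be finite.

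**Example 1.** Consider all pgfs of the form

$$\exp\{\theta_1(1-z)+\theta_2(1-z)^2+\theta_3(1-z)^{5/2}\}. \tag{9}$$

This three-parameter model is closed, and its means and variances are finite and linear in the parameters. We show that its dispersion index can be arbitrarily small.

Put $h_1=h_2=1$, and for $k\ge3$ let $h_k$ be the coefficient of $z^k$ in $-(1-z)^{5/2}$. Then $h_k>0$ and $h_k\asymp k^{-7/2}$. The compound Poisson pgf $\sum b_jz^j=\exp\{\sum h_k(z^k-1)\}$ has the form (9), and $b_j\asymp(1+j)^{-7/2}$. The lower estimate follows from $b_j\ge b_0h_j$. The upper one holds because the sequences that are $O((1+j)^{-7/2})$ form a Banach algebra under convolution.

Fix $\varepsilon>0$, and take $P(z)=(1+\varepsilon)z-z^2/4$ and $R=1+\varepsilon/2$. Then $W\ge\varepsilon/2$ for $\rho\le R$. Write $\exp\{\lambda(P(z)-P(1))\}=\sum u_jz^j$ and $J=\lambda M(R)$. For large $\lambda$, Lemma 2 gives $u_j>0$ when $j\le J$. Since $M$ is strictly increasing, $0<P(R)-P(1)<M(R)\log R$. Cauchy's inequality now gives

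$$|u_j|\le R^{-j}e^{\lambda(P(R)-P(1))}\le e^{-\delta j},\qquad j>J,$$

with $\delta>0$ independent of $\lambda$. In particular, $\sum_{j\le J}u_j\to1$ as $\lambda\to\infty$.

The convolution $p_l=\sum_{j\le l}u_jb_{l-j}$ is positive for $l\le J$. For $l>J$, the inequality $1+l\le(1+j)(1+l-j)$ gives

$$(1+l)^{7/2}p_l\ge c_1\sum_{j\le J}u_j-c_2\sum_{j>J}(1+j)^{7/2}e^{-\delta j},$$

where $c_1,c_2>0$ are absolute constants. The right side is positive for large $\lambda$. Hence $\sum p_lz^l$ is a pgf of the form (9). As $\lambda\to\infty$, its dispersion index tends to $V(1)/M(1)=\varepsilon/(1/2+\varepsilon)$.

### 3.1. Explicit bounds for the Hermite model

Let $d_r$ be the infimum of $D$ over $\mathcal H_r$. The constant $c$ obtained in Proposition 2 is very small. When the degree is known, a quadrature formula of Bernstein–Szegő type (see Szegő [13] for the classical theory) gives a much better one.

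**Theorem 2.** *For every $r\ge3$,*

$$\frac{2.72}r<\sqrt3\,\tan\frac\pi{2r}\le d_r\le\frac{318}r.$$

**Proof.** The first inequality follows from $\tan x>x$, and the last from Theorem 1. For the middle one, fix $b$ with $0<b<\sqrt3\tan(\pi/(2r))$, so that $b<1$. We must show that $\sigma^2\ge b\mu$ for every pgf $\exp\{P(z)-P(1)\}$ in $\mathcal H_r$. Put

$$\rho=\frac{1+b}{1-b},\qquad H(\tau)=P(\rho)-P\Big(\rho\,\frac{1-\tau}{1+\tau}\Big),\qquad u(t)=\frac{H(it)+H(-it)}2.$$

The rational function $u$ has poles only at $\pm i$, of order at most $r$. It is bounded on the real line, non-negative there because $W\ge0$, and zero at $t=0$. Since $H$ is bounded and analytic in the right half-plane, Poisson's formula gives

$$H(\tau)=\frac1\pi\int_{-\infty}^\infty\frac{\tau\,u(t)}{\tau^2+t^2}\,dt,\qquad\tau>0.$$

We compute $-H''(b)$ both from the definition of $H$ and from this formula, noting that $\tau=b$ corresponds to $z=1$. This yields

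$$\frac{4(\sigma^2-b\mu)}{(1-b^2)^2}=\frac{2b}\pi\int_{-\infty}^\infty F(t)\,dt,\qquad F(t)=\frac{(3t^2-b^2)\,u(t)}{(b^2+t^2)^3}. \tag{10}$$

Now define

$$S(t)=\Big(\frac{b+it}{b-it}\Big)^3\Big(\frac{1+it}{1-it}\Big)^r.$$

For real $t$ we have $S(t)=e^{2i\omega(t)}$, where $\omega(t)=3\arctan(t/b)+r\arctan t$. Off the real line $|S|\ne1$. The finite solutions $t_j$ of $S=1$ are therefore real and simple, and they are characterized by $\omega(t_j)\in\pi\mathbb Z$.

The function $1-S$ has at most a simple zero at infinity, and $F(t)=O(t^{-4})$. Hence the residues of $F(1+S)/(1-S)$ sum to zero. They are of three kinds:

- At the poles of $F$ in the upper half-plane, $S$ vanishes to at least the order of the pole, so the residues are those of $F$.
- At the poles in the lower half-plane, the same holds for $1/S$, so the residues are those of $-F$.
- At $t_j$, the residue is $-F(t_j)/(i\omega'(t_j))$.

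The first two kinds add up to $(\pi i)^{-1}\int F$. Consequently,

$$\int_{-\infty}^\infty F(t)\,dt=\pi\sum_j\frac{F(t_j)}{\omega'(t_j)}.$$

The node $t_j=0$ contributes nothing. By the choice of $b$,

$$\omega(b/\sqrt3)=\pi/2+r\arctan(b/\sqrt3)<\pi.$$

Every other node therefore satisfies $|t_j|>b/\sqrt3$, and so $F(t_j)\ge0$. The conclusion follows from (10). □

For $r=3$ the bound is exact and gives $d_3=1$, in agreement with the sign conditions of Milne and Westcott [10]. The first order that allows underdispersion can also be treated exactly.

**Example 2.** Let $x=15.560\ldots$ be the root in $(15,16)$ of

$$2\sqrt{3x-3}+\sqrt{6-8/x}=x.$$

We show that

$$d_4=\frac{x-4}{x-2}=0.8525\ldots.$$

In terms of $\xi=4\rho\cos^2(\theta/2)\in[0,4\rho]$, formula (6) for a quartic reads

$$W=a_1+a_2\xi+a_3(\xi-\rho)^2+a_4\,\xi(2\rho-\xi)^2.$$

Put $\rho_0=x-\sqrt{3x-3}$, so that $x/2<\rho_0<x$. At the admissible point $(\xi,\rho)=(x,\rho_0)$,

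$$W=a_1+xa_2+(3x-3)a_3+(6x-8)a_4=M(1)+\frac{x-2}2\,\big(V(1)-M(1)\big). \tag{11}$$

Since $W\ge0$ for every pgf, $d_4\ge(x-4)/(x-2)$.

Conversely, take $a_4=1$ and $a_3=2x(2\rho_0-x)/(x-\rho_0)>0$. For $\xi\ge0$,

$$g(\xi):=\min_{\rho\in\mathbb R}\big\{a_3(\xi-\rho)^2+\xi(2\rho-\xi)^2\big\}=\frac{a_3\xi^3}{a_3+4\xi},$$

and when $\xi=x$ the minimum is attained at $\rho_0$. The function $g$ is convex on $[0,\infty)$. Choose $a_1$ and $a_2$ so that $-a_1-a_2\xi$ is its tangent at $x$. Then $W\ge0$ everywhere, and (11) vanishes. Also $M(1)=\int_0^1W(\rho,0)\,d\rho>0$, so $V(1)/M(1)=(x-4)/(x-2)$.

Adding $\varepsilon z$ to $P$ increases $W$ by $\varepsilon$. Lemma 2 then produces members of $\mathcal H_4$ with index $(V(1)+\varepsilon)/(M(1)+\varepsilon)$, and letting $\varepsilon\to0$ proves the claim.

The constant $318$ has not been optimized. We do not know whether $rd_r$ converges, or whether some closed regular $r$-parameter model has a dispersion index below $d_r$.
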